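# Failure-Resilient Routing and Partition of QoS Requirements with Length-Proportional Costs: Constant Bicriteria Bounds for Any Fixed Number of Failures

Claude

*Autonomous unpublished manuscript*

***Abstract*— We consider many-to-many connections whose delay guarantees must survive failures. Each link can be bought at one of several service classes, and a class specifies a cost and a delay per unit of length. The task is to select a mesh, and a class for each of its links, so that every two members have $k$ disjoint paths that meet their delay bound.**

**We give a deterministic algorithm that is within a factor $\kappa$ of the optimal cost and exceeds no delay bound by more than a factor $\kappa$. Here $\kappa=k^{O(\log k)}$ for node-disjoint paths and $\kappa=k^{O(1)}$ for link-disjoint paths. The factor is independent of the network, the group and the number of classes, and the running time is polynomial in $\kappa$ and the input size. For link cost functions $A_e/d^\theta$ with a common fixed exponent, all delay bounds are met exactly, at $O(\kappa^{1+\theta})$ times the optimal cost.**

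## I. Introduction

Suppose that the control rooms of a power grid share a permanent voice and telemetry session. Any two rooms must hear each other within a prescribed delay, even when two routers are down. The carrier prices links by the kilometer and charges more for its faster classes of service. The operator must decide which links to lease and where the fast classes are worth their price. Each pair of rooms needs three disjoint paths, and a fast link pays off mainly when many pairs share it.

Lorenz, Orda and Raz [1] studied the partition of a many-to-many delay requirement on a *given tree*. They obtained approximation schemes for general cost functions and an exact solution for "homogeneous" power-law functions. They left meshes and failure-resilient topologies open. We address that question, and we also let the algorithm choose the topology. Our restriction is that all links offer the same classes, scaled by their lengths. This covers the identical Gold, Silver and Bronze links of [1], as well as its homogeneous functions without fixed charges.

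Routing and partition without failures were studied in [2], [3]. When link costs and delays are unrelated, trees can be selected with logarithmic losses in both criteria [4], [5]. For cost functions $A_e/d$ on metric graphs, an $O(\log^2 n)$ approximation of the best spanning tree appears in [6]. Chekuri and Jain [7] obtained polylogarithmic bounds in a different failure model, where a short path must remain after each set of failures. They noted that no approximation was known for hop-bounded disjoint paths.

The closest work concerns single-sink buy-at-bulk design. There, a weighted *sum* of delays is added to the cost, and no member has a guarantee of its own. With proportional costs and $k=1$, constant factors are known [8], [9]. For $k=2$, the known results include a constant for one cable type [10], a factor $(\log n)^{O(b)}$ for $b$ types [11], and polylogarithmic factors for any number of types [12], [13]. For larger fixed $k$, a factor $2^{O(\sqrt{\log n})}$ is given in [11]. Several of these results apply to more general costs or demands than ours.

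We bound the cost and *every individual* delay within a factor that depends only on $k$ (Theorem 2). We know of no earlier bound of this kind for any $k\ge2$. For homogeneous functions the delay violation can be removed (Theorem 3). As a by-product, single-sink uniform buy-at-bulk has a constant-factor approximation for any fixed number of node-disjoint paths and any number of cable types (Corollary 1).

We follow [8], [9] in treating geometrically separated classes one at a time. We follow [10], [11] in attaching members to a few representatives, and Lemma 4 plays the role that shallow-light trees [14] play for $k=1$. The difficulty is that a member may use its own slow links, but cannot borrow those of other members without multiplying its delay at every class. We overcome this with a flow in which node capacities double as prices rise. The flow is inspired by lexicographically optimal flows [15], and is computed by an ascending auction in the style of [16].

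Section II defines the problems. Section III constructs the flow and proves its fault tolerance. Section IV presents the algorithm, Section V treats two special families of costs, and Section VI discusses the limits of the results.

## II. Preliminaries

### A. Terminology

The network is an undirected graph $G(V,E)$ with $n$ nodes and rational link lengths $\ell_e\ge0$. We write $\ell(Y)$ for the total length of a subgraph $Y$, and $\ell(x)=\sum_e\ell_ex_e$ for a vector $x$. Functions on nodes are extended to sets by summation. Logarithms are binary.

A *menu* consists of classes $(\sigma_i,\delta_i)$, $1\le i\le b$, with nonnegative rational entries. At class $i$, link $e$ has cost $\sigma_i\ell_e$ and delay $\delta_i\ell_e$. A *design* is a set of links with one class for each. Costs and delays are additive.

We are given a group $M\subseteq V$, a bound $D_v$ for each member, and an integer $k\ge2$. *Disjoint* means internally node-disjoint in the node version of a problem, and link-disjoint in the link version.

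### B. Problems Definition

*Problem SRP (Single-source Resilient Partition):* Given a root $r\notin M$, find a cheapest design in which each $v\in M$ has $k$ disjoint paths to $r$, each of delay at most $D_v$.

*Problem MRP (Many-to-many Resilient Partition):* Find a cheapest design in which every two members $u,v$ have $k$ disjoint paths, each of delay at most $\max\{D_u,D_v\}$.

### C. Conventions

We reduce both versions to node-disjoint paths, with a set $\Phi$ of nodes that may fail. Links of length zero have no cost and no delay, so they are always available.

In the node version, subdivide every link once and let $\Phi$ contain all nodes. In the link version, replace each node by $k$ copies, the first of which represents it. Replace each link $e=(u,w)$ by a path $a_e,m_e,b_e$. Join $a_e$ to all copies of $u$ and $b_e$ to all copies of $w$. The link $(a_e,m_e)$ has length $\ell_e$, and the others have length zero. Let $\Phi=\{m_e:e\in E\}$. Any $k$ link-disjoint paths become node-disjoint by using different copies, and node-disjoint paths project to link-disjoint ones.

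In both versions, Menger's theorem gives the following. If no $k-1$ or fewer nodes of $\Phi$ separate two original nodes in a subgraph, then the subgraph, with the zero-length links, contains $k$ disjoint paths between them.

We subdivide links further whenever a path is to be cut at a prescribed length. The pieces of a link may then receive different classes. At the end, each used link receives the median class of its pieces, weighted by length. Since the classes that we use are ordered by both cost and speed, this at most doubles the cost and the delay of the link.

Fix a root $r$.

- A *route* of $v$ is a union of $k$ disjoint $v$–$r$ paths.
- A *fractional route* is a weighted family of $v$–$r$ paths of total weight $k$, with weight at most 1 through every other node.
- A *failure set for $v$* is a set $F\subseteq\Phi\setminus\{v,r\}$ with $|F|<k$. A path *survives* if it avoids $F$.
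- A subgraph $Y$ *secures $v$ at $W\subseteq M$* if, for every such $F$, the graph $Y-F$ connects $v$ to a node of $W\cup\{r\}$. This holds trivially if $v\in W$.

*Lemma 1:* If $Y$ secures $v$ at $W$, and $R_w$ is a route of each $w\in W$, then $Y\cup\bigcup_wR_w$ contains a route of $v$.

*Proof:* After any failure set, $v$ reaches $r$ or some $w\in W\setminus F$. In the latter case, a path of $R_w$ survives. Apply Menger's theorem. ■

Let $d=\lceil\log k\rceil$ in the node version and $d=1$ in the link version, and set

$$T=2(d+1)\lceil\log k\rceil,\qquad h=5k^3(T+1)2^T,\qquad q=16kh.$$

We write $X\lesssim Y$ for $X\le h^{O(1)}Y$, with an absolute constant in the exponent. The factor $\kappa$ in our theorems is $h^{O(1)}$, which is $k^{O(\log k)}$ in the node version and $k^{O(1)}$ in the link version. "Compute" means deterministically, in time polynomial in $h$ and the input size. A *scale* is an integer power of $q$.

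## III. Securing Many Members with Few Paths

Throughout this section we are given *origins* $O\subseteq M$ and a family of *targets*. The targets are node-disjoint paths, and may be single nodes. A *line* is a path from an origin, called its *start*, to a node of a target, to which the line is assigned. Lines may repeat. The *load* of a node is the number of lines through it, and the load of a target is the number of lines assigned to it.

### A. Foundations

We attach an entry price $\pi(u^-)$ and an exit price $\pi(u^+)$ to every node and every target $u$. High loads occur only at high prices, and a rise to a high price forces a high load.

*Lemma 2:* For any $\Lambda>0$, one can compute lines and nonnegative prices with the following properties.

(a) $\pi(o^-)=0$ for each origin $o$, and $\pi(K^+)=(T+1)\Lambda$ for each target $K$. Also, $\pi(w^-)\le\pi(u^+)+\ell_{uw}$ for each link $(u,w)$, and $\pi(K^-)\le\pi(u^+)$ for $u\in K$.

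(b) Along a line followed by its target, the successive entry and exit prices never decrease. Each line has length at most $(T+1)\Lambda$ and contains no origin except its start.

(c) All loads are at most $2^T$. If $\pi(u^+)<(i+1)\Lambda$ for an integer $i\ge0$, then $\mathrm{load}(u)\le2^i$.

(d) If $\pi(u^+)>\max\{\pi(u^-),i\Lambda\}$ for an integer $0\le i\le T$, then $\mathrm{load}(u)\ge2^i$.

*Proof:* Form a directed network on the vertices $u^-,u^+$ and a source, merging all the vertices $K^+$ into one sink. Each arc $a$ has a length $\ell_a$ and an *opening price* $\omega_a$. The following arcs have infinite capacity and opening price zero:

- from the source to $o^-$ for each origin $o$, with length zero;
- from $u^+$ to $w^-$ for each direction of each link with $w\notin O$, with length $\ell_{uw}$;
- from $u^+$ to $K^-$ for $u\in K$, with length zero.

For every node or target $u$, add $2^T$ parallel *gates* from $u^-$ to $u^+$, of capacity one and length zero. Gate number $g$ has opening price $\Lambda\lceil\log g\rceil$.

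We seek an integral flow and prices such that every arc $a=(x,y)$ satisfies

$$\pi(y)\le\max\{\pi(x)+\ell_a,\omega_a\}\quad\text{if $a$ is unsaturated},\tag{1}$$

$$\pi(y)\ge\max\{\pi(x)+\ell_a,\omega_a\}\quad\text{if $a$ carries flow}.\tag{2}$$

Initially, the sink has price $(T+1)\Lambda$ and all other prices are zero. The gates into the sink are saturated and all other arcs are empty. Then (1) and (2) hold, but some inner vertices have a *deficit*, meaning more outflow than inflow. No inner vertex will ever have a surplus.

Two kinds of *move* transfer a unit of deficit.

- A *pull* from $y$ to $x$ adds a unit to an unsaturated arc $(x,y)$ for which (1) is an equality. It is *early* if $\pi(x)+\ell_a<\omega_a$.
- A *cancellation* from $x$ to $y$ removes a unit from a flow-carrying arc $(x,y)$ with $\pi(y)=\pi(x)+\ell_a$.

In both cases $\pi(y)=\max\{\pi(x)+\ell_a,\omega_a\}$, so (1) and (2) are preserved.

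Choose an inner vertex with a deficit, and let $R$ be the set reachable from it by available moves. If one can reach the source, the sink or an early pull, execute a shortest sequence of moves that does so, including that pull. Otherwise, raise all prices in $R$ at the same rate until a new move becomes available from $R$.

Raising prices preserves (1): a tight unsaturated arc with its head in $R$ has its tail in $R$ and is not early, so it stays tight. It preserves (2), since a flow-carrying arc that leaves $R$ offers a cancellation before (2) can fail. Such an arc exists, because flow leads from the deficit to the sink. Thus each raise is finite. Moves available from $R$ remain available, so the number of raises between executions is at most twice the number of arcs.

An execution that ends at the source or the sink lowers the total deficit, which is initially $2^T$ per target. Only gates admit early pulls, and each does so at most once. Indeed, the pull saturates the gate, and a later cancellation requires $\pi(x)=\pi(y)\ge\omega_a$. As prices never fall, the gate is never early again. Hence we obtain a flow in polynomially many steps.

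By (2), a cycle of flow has zero length and constant price, and it can be removed without violating (1). Decompose the remaining flow into lines. Properties (a) and (d) follow from (1), and properties (b) and (c) follow from (2) and the construction. ■

### B. Surviving Failures

A *fan* of $v$ consists of $k$ paths from $v$ that share no nodes except $v$ and $r$, and contain $r$ only as a last node. A path of the fan is *useful* if it avoids $r$, and either ends at a one-node target other than $v$ or meets at least $2k$ targets.

The next lemma is our main tool. A single family of lines, with boundedly many per target, serves all short fans of all origins.

*Lemma 3:* For any $L>0$, one can compute lines of length at most $hL$, with all loads at most $h$, that have the following property. Given $v\in O$ and a fan of $v$ whose paths have length at most $L$, one can compute a set $\mathcal Q_v$ of at most $h$ lines. Let $Y$ be the union of the fan, these lines and their targets. If $F$ is a failure set for $v$ and all surviving paths of the fan are useful, then $Y-F$ connects $v$ to the start of a line in $\mathcal Q_v$.

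*Proof:* Apply Lemma 2 in $k$ rounds, with $\Lambda=2kL$. Call a node $u$ *solid* in a round if, for some $i\ge0$,

$$\pi(u^-)<(i+1)\Lambda\quad\text{and}\quad\mathrm{load}(u)>k2^i.$$

Solid nodes are omitted from the networks of later rounds. Output the lines of all rounds. The combined loads are at most $k2^T$, and the lengths are at most $2k(T+1)L$.

If $\pi(u^-)<(i+1)\Lambda$, then by (b) and (c), every node preceding $u$ on a line of that round has load at most $2^i$. This has two consequences.

(S1) If $u$ is solid and has not failed, some line through $u$ has no failure between its start and $u$.

(S2) If $u\in\Phi$ is not solid and $\pi(u^-)<(i+1)\Lambda$, then $\mathrm{load}(u)\le2^{i+d}$.

In the node version, (S2) holds because $k\le2^d$. In the link version, it holds because $u$ is not an origin and has only two neighbors.

*Choosing $\mathcal Q_v$.* In each round, follow every path of the fan until just before its first omitted node. By (a), the intervals $[\pi(u^+),\pi(w^-))$ of the links traversed have total length at most $kL<\Lambda$. For each $0\le i\le T$, choose a threshold $\tau_i\in(i\Lambda,(i+1)\Lambda)$ outside these intervals. Say that a node or target $u$ *crosses* $\tau_i$ if $\pi(u^-)\le\tau_i<\pi(u^+)$. Along the fan, prices can rise past $\tau_i$ only at a crossing node.

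Mark the following:

- the node $v$, and the first node on each path that is solid in some round;
- for each useful path, its final one-node target or $2k$ targets that it meets;
- for each round, threshold and path, the first crossing node, if any.

There are at most $5k^2(T+1)$ marks. Let $\mathcal Q_v$ contain all lines that pass through a marked node or are assigned to a marked target. Then $|\mathcal Q_v|\le h$.

*Counting failures.* Suppose that $F$ satisfies the hypothesis but separates $v$ from all starts of $\mathcal Q_v$ in $Y$. By (b), $v$ lies on no line. The *live part* of a path is the part before its first failure. By (S1), no live part contains a solid node.

The solid sets of the $k$ rounds are disjoint, so $F$ avoids one of them. From now on, prices and loads refer to that round. For $f\in F$ of positive load, let $j(f)=\lceil\log\mathrm{load}(f)\rceil$. Summing over these nodes only, define

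$$n_i=1+|\{f:j(f)>i\}|,\qquad w_i=\sum_{f:\,j(f)\le i}2^{j(f)-i}.$$

We claim that

$$n_{i+d}\le w_i\qquad(0\le i\le T).\tag{3}$$

Let $p\ge1$ be the number of surviving paths. The other paths have $k-p$ distinct first failures, so at most $p-1$ nodes of $F$ are not first failures.

We can give the surviving paths distinct marked targets that avoid $F$. The final one-node targets are already distinct, and every other surviving path has at least $k+1$ choices. Follow each surviving path into its target, whose exit price is $(T+1)\Lambda$. By (a), either a marked node of the path or the target itself crosses $\tau_i$.

If a first failure $f$ has $j(f)>i+d$, then $\pi(f^-)>\tau_i$ by (S2). The live part of its path therefore also contains a marked crossing node. By (d), $v$ does not cross $\tau_i$, so all these crossing elements are distinct. Since at most $p-1$ failures were ignored, there are at least $n_{i+d}$ of them. All are connected to $v$ in $Y-F$.

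By (d), each crossing element carries at least $2^i$ lines. By (b), no line is counted twice. Each of these lines belongs to $\mathcal Q_v$, so it must contain a failure before the crossing element. That failure has exit price at most $\tau_i$, and hence load at most $2^i$ by (c). Such failures lie on at most $2^iw_i$ lines altogether. This proves (3).

Now let $\Psi_i=n_i+w_i$. Then $1\le\Psi_i\le k$ and $\Psi_{i+1}=\Psi_i-w_i/2$. By (3),

$$\Psi_{i+d+1}\le n_{i+d}+w_{i+d}\le w_i+w_{i+d}\le2(\Psi_i-\Psi_{i+d+1}).$$

Thus $\Psi_{i+d+1}\le\frac23\Psi_i$. It follows that $\Psi_T\le k(4/9)^{\lceil\log k\rceil}<1$, a contradiction. ■

## IV. Approximate Solution

The algorithm builds one *backbone* for each class. Lemma 4 selects the members that pay for the passage from one backbone to the next. Lemma 5 constructs the backbones from a fractional solution.

### A. Choosing Representatives

*Lemma 4:* Let $H$ be a subgraph. Suppose that each $v\in M$ has a route $A_v$ and a number $L(v)\ge\ell(A_v\setminus H)$. One can compute a subgraph $B$ and a set $W\subseteq M$ with

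$$\ell(B)+L(W)\lesssim\ell(H).$$

One can also compute, for each $v$, a subgraph $Y_v\subseteq A_v\cup B$ that secures $v$ at some $W_v\subseteq W$, with

$$\ell(Y_v)+L(W_v)\lesssim L(v).$$

*Proof:* Members with $L(v)=0$ join $W$ and secure themselves. Give each other member the least scale $s\ge4L(v)$. Cut every path of $A_v$ that is longer than $4ks$ down to a *prefix* of exactly that length. The result is a fan of $v$. On each prefix, fix $2k$ node-disjoint *segments* of length $s$.

Process the scales in increasing order. At each scale, some segments will become *served*. A prefix is *settled* if it meets at least $2kh$ served segments of a single smaller scale, and is *open* otherwise.

At scale $s$, we find a node-disjoint family $\mathcal K$ of segments of open prefixes such that every open prefix meets at least $2k$ of them. Start with the empty family. Whenever an open prefix meets fewer than $2k$ segments of $\mathcal K$, replace those segments by its own $2k$ segments. Each replacement enlarges $\mathcal K$, so the process stops after polynomially many steps.

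Apply Lemma 3 with the members of scale $s$ as origins, with targets $\mathcal K$, and with length parameter $4ks$. A target is served if it receives a line. Add the lines and the served segments to $B$, and add the starts to $W$.

*Security.* Let $Y_v$ contain the fan of $v$, the lines $\mathcal Q_v$ and their targets. For each settled prefix of $v$, also include $2kh$ segments that witness this, with one line for each. Let $W_v$ be the starts of all these lines. They have scale at most $s$, so $\ell(Y_v)+L(W_v)\lesssim s\lesssim L(v)$.

Fix a failure set. If a surviving path reaches $r$, we are done. Suppose that a settled prefix survives. A failure damages at most one of its witness segments and at most $h$ of their lines. Since $(k-1)(h+1)<2kh$, some segment survives together with its line, and $v$ reaches a start. In the remaining case, all surviving paths are open prefixes. These are useful, so Lemma 3 applies.

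*Cost.* A served segment of scale $s$ has length at most $s/4$ outside $H$. It lies on an open prefix, so its overlap with served segments of smaller scales is at most

$$2kh\,(s/q+s/q^2+\cdots)\le s/4.$$

Segments served at the same scale are disjoint. Each served segment thus covers a new part of $H$ of length at least $s/2$, and their total length is at most $2\ell(H)$. Each accounts for at most $h$ lines of length at most $4khs$, and at most $h$ starts $w$ with $L(w)\le s$. The bound follows. ■

### B. Building a Backbone

We use Nutov's theorem [17] in its LP-relative form (see also [18, Theorem 2.1]). *If the link capacities $x'\in[0,1]^E$ support a fractional route of every $w\in W$, then one can find in polynomial time a subgraph of length $O(k\log k)\,\ell(x')$ that contains a route of every $w\in W$.*

*Lemma 5:* Let $x\ge0$ be a vector on the links. Suppose that each $v\in M$ has a fractional route with link weights $f_v$, and a number

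$$\rho(v)\ge\sum_e\ell_e\max\{f_v(e)-x_e,0\}.$$

One can compute a subgraph $H$ with $\ell(H)\lesssim\ell(x)$, and routes $R_v$ with $\ell(R_v\setminus H)\lesssim\rho(v)$.

*Proof:* It suffices to find $W\subseteq M$ with $\rho(W)\lesssim\ell(x)$, and subgraphs $Y_v$ that secure $v$ at $W$ with $\ell(Y_v)\lesssim\rho(v)$. Indeed, the vector $x'=\max_{w\in W}f_w$ has $\ell(x')\le\ell(x)+\rho(W)$. Nutov's theorem then gives $H$, and Lemma 1 gives $R_v\subseteq Y_v\cup H$.

Members with $\rho(v)=0$ join $W$. Give each other member the least scale $s\ge\rho(v)$. Let $\varepsilon=1/(8k)$ and $N_s=2s/\varepsilon$. Cut each path of its fractional route that is longer than $N_s$ down to a prefix of length $N_s$. We process the scales in increasing order.

*Step 1: distributing the length of $x$.* Initially, link $e$ has *volume* $x_e\ell_e$. At scale $s$, assign amounts $g(P,e)\ge0$ of the remaining volume of each link $e$ to the prefixes $P\ni e$ of that scale. Maximize the total assigned, subject to

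$$\sum_{P\ni u}\ \sum_{e\in P}g(P,e)\le s\qquad\text{for every node }u.\tag{4}$$

Denote the optimum by $G_s$. Assigned volume is never reused, so $\sum_sG_s\le\ell(x)$.

An optimal dual solution has node variables $\mu\ge0$ and link variables $z\ge0$, with $\mu(P)+z_e\ge1$ for $e\in P$ and $s\mu(V)\le G_s$. By complementary slackness, $z_e=0$ if $e$ has volume left. Hence every prefix $P$ either has $\mu(P)\ge1$ or has no volume left on any of its links. Define

$$y(u)=k\mu(u)+\frac1s\sum_{P\text{ starting at }u}\ \sum_{e\in P}g(P,e),$$

summing over prefixes of scale $s$. Then $y(V)\le2kG_s/s$.

*Step 2: short fractional walks.* Let $Z_0$ consist of $r$ and the members of smaller scales. For $v$ of scale $s$, transform its weighted paths as follows.

- Keep the uncut paths, which end at $r$.
- If a prefix has $\mu(P)\ge1$, stop a fraction $\mu(u)/\mu(P)$ of its weight at each $u\in P$.
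- For every other prefix, stop a fraction $\ell_e/N_s$ of its weight at the beginning of each of its links $e$.

In the last case, the total weight stopped at $e$ is at most $f_v(e)\ell_e/N_s$. Discard the excess over $x_e\ell_e/N_s$. This loses at most $\rho(v)/N_s\le\varepsilon$ in total. All the volume of $e$ has been assigned to prefixes $Q$ of scale at most $s$. We can therefore send the retained weight backwards along these prefixes to their first nodes, with at most $g(Q,e)/N_s$ going from $e$ along $Q$. By (4), this adds weight at most $(s+s/q+\cdots)/N_s\le\varepsilon$ through any node.

We now have walks from $v$, each of length at most $2N_s$, with total weight at least $k-\varepsilon$. The weight through each node other than $v,r$ is at most $1+\varepsilon$. The weight ending at any $u\notin Z_0$ is at most $y(u)$.

*Step 3: choosing hubs.* For $j=1,\dots,k$, we construct $Z_j=Z_{j-1}\cup C_j$. Call a member of scale $s$ *active* if its walks that avoid $Z_{j-1}$ have weight greater than $\varepsilon$. Its ball of radius $2N_s$ in $G-Z_{j-1}$ then has $y$-mass greater than $\varepsilon$.

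Choose as *centers* a maximal set of active members with disjoint balls. Grow a shortest-path forest from the centers in $G-Z_{j-1}$. It reaches every node of every active ball within distance $6N_s$. Put the centers in $C_j$. Then scan the forest from the leaves upwards. Add a node to $C_j$ if it has $y$-mass at least $\varepsilon$ together with those descendants whose paths up to it avoid $C_j$. Thus $|C_j|\le2y(V)/\varepsilon$.

The nodes of the disjoint sets $C_1,\dots,C_k$ are the *hubs*. There are $O(k^3G_s/s)$ of them. Members of scale $s$ that are hubs join $W$.

Consider any other member $v$ of scale $s$, and fix $j$. Stop its walks from Step 2 at their first node in $Z_{j-1}$. If $v$ is active, extend the remaining walks up the forest to the first node of $C_j$. Otherwise, discard them. All walks now end in $Z_j$ and have length at most $8N_s$. Their total weight is at least $k-2\varepsilon$, and at most $1+2\varepsilon$ passes through each node outside $C_j\cup\{v,r\}$.

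Dividing by $1+2\varepsilon$ gives a flow of value between $k-\frac12$ and $k$ that respects unit capacities at these nodes. It is a convex combination of integral flows of value at most $k$, and at least half of the combination has value $k$. Hence a minimum-cost flow yields $k$ paths from $v$ to $Z_j$, of total length at most $16kN_s$, that share only nodes of $C_j\cup\{v,r\}$.

Any set of fewer than $k$ nodes other than $v,r$ avoids some $C_j$, and therefore avoids one of the paths found for that $j$. By Menger's theorem, the union of the paths over all $j$ contains a fan of $v$ ending in $Z_k$. Its length is at most $16k^2N_s$.

*Step 4: from hubs to members.* Apply Lemma 3 with the members of scale $s$ as origins, the hubs as one-node targets, and length parameter $16k^2N_s$. Add all starts to $W$. The number of members that scale $s$ contributes is $\lesssim G_s/s$, so $\rho(W)\lesssim\ell(x)$.

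Let $Y_v$ consist of the fan of $v$, the lines $\mathcal Q_v$, and the subgraphs $Y_w$ of the at most $k$ members $w\in Z_0$ at which the fan ends. If a surviving path ends in $Z_0$, then $v$ reaches $W\cup\{r\}$ by induction on the scale. Otherwise all surviving paths are useful, and Lemma 3 applies.

Finally, the fan and the lines have length at most $cs$ for some $c=h^{O(1)}$. By induction, $\ell(Y_v)\le cs+k\cdot2cs/q\le2cs\lesssim\rho(v)$. ■

### C. The Algorithm

A *fractional design* consists of numbers $0\le f_v(e,i)\le x_{e,i}$ such that $f_v(e)=\sum_if_v(e,i)$ are the link weights of a fractional route of $v$. Its cost and delays are

$$C=\sum_{e,i}\sigma_i\ell_ex_{e,i},\qquad\Delta_v=\sum_{e,i}\delta_i\ell_ef_v(e,i).$$

Using arc flows, one can optimize over fractional designs by a linear program of polynomial size.

Let $\beta=h^{O(1)}$, with $\beta\ge1$, bound all the factors hidden in Lemmas 4 and 5. We first prune the menu. Scan it from the cheapest class, and keep a class only if its delay is at most $1/(2\beta)$ times that of the last class kept. Then scan the remaining classes from the fastest, and keep a class only if its cost is at most half that of the last class kept. In each scan the first class is kept, and a dropped class is replaced by the last one kept.

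Pruning multiplies $C$ by at most 2 and each $\Delta_v$ by at most $2\beta$. After renumbering,

$$\sigma_{i+1}\ge2\sigma_i,\qquad\delta_{i+1}\le\delta_i/(2\beta).\tag{5}$$

For $1\le i\le b+1$, define

$$x^i_e=\sum_{j\ge i}x_{e,j},\qquad\rho_i(v)=\sum_{j<i}\sum_e\ell_ef_v(e,j).$$

Each pair $(x^i,\rho_i)$ satisfies the hypothesis of Lemma 5. Note that $\rho_1=0$ and $x^{b+1}=0$. With $C$ and $\Delta_v$ referring to the pruned design, (5) gives

$$\sum_{i=1}^b\sigma_i\ell(x^i)\le2C,\qquad\sum_{i=1}^b\delta_i\rho_{i+1}(v)\le2\Delta_v.\tag{6}$$

Algorithm ROUND (Fig. 1) moves the routes from each backbone to the next.

> **ROUND** $(G,M,r,x,f)$:
>
> 1. For $i=1,\dots,b+1$, apply Lemma 5 to $(x^i,\rho_i)$, obtaining $H_i$ and routes $R^i_v$.
> 2. Set $A^1_v\leftarrow R^1_v$ and $\lambda_1(v)\leftarrow0$ for all $v$.
> 3. For $i=1,\dots,b$:
>    - Set $L_i\leftarrow\lambda_i+\beta\rho_{i+1}$ and $\lambda_{i+1}\leftarrow\beta L_i$.
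>    - Apply Lemma 4 to $H_i$, $\{A^i_v\}$ and $L_i$, obtaining $B$, $W$, $\{Y_v\}$ and $\{W_v\}$.
>    - Set $E_i\leftarrow H_i\cup B\cup\bigcup_{w\in W}(R^{i+1}_w\setminus H_{i+1})$.
>    - By Lemma 1, choose a route $A^{i+1}_v\subseteq Y_v\cup\bigcup_{w\in W_v}R^{i+1}_w$ for each $v$.
> 4. Give each link $e\in\bigcup_iE_i$ the largest class $i$ with $e\in E_i$. Return this design and the routes $A^{b+1}_v$.

Fig. 1. Algorithm ROUND

**Complexity** The algorithm makes $O(b)$ calls to Lemmas 4 and 5. Each call handles at most $|M|$ occupied scales, and the total number of subdivisions is polynomial. All numbers have polynomial size. The running time is therefore polynomial in $h$ and the input size.

*Theorem 1:* For a common length-proportional menu, one can compute from any fractional design a design of cost at most $\kappa C$ in which every $v\in M$ has a route of total delay at most $\kappa\Delta_v$.

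*Proof:* Pruning and undoing the subdivisions lose factors $O(\beta)$, so we analyze the pruned instance.

We first check that $\ell(A^i_v\setminus H_i)\le\lambda_i(v)$, which makes the calls to Lemma 4 valid. For $i=1$, this follows from $\rho_1=0$. Inductively,

$$\ell(A^{i+1}_v\setminus H_{i+1})\le\ell(Y_v)+\beta\rho_{i+1}(W_v)\le\ell(Y_v)+L_i(W_v)\le\beta L_i(v)=\lambda_{i+1}(v).$$

For the cost, Lemmas 4 and 5 give

$$\ell(E_i)\le\ell(H_i)+\ell(B)+L_i(W)\le2\beta^2\ell(x^i).$$

By (6), the design costs at most $4\beta^2C$.

For the delay, every link of positive length in $A^{i+1}_v\setminus H_{i+1}$ lies in $A^i_v\setminus H_i$ or in $E_i$. Links of $E_i$ have delay at most $\delta_i$ per unit of length. Thus, in the final design, the delay of $A^{i+1}_v\setminus H_{i+1}$ exceeds that of $A^i_v\setminus H_i$ by at most $\delta_i\lambda_{i+1}(v)$. Since $\lambda_1=0$ and $\ell(H_{b+1})=0$, the final route has delay at most

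$$S=\sum_{i=1}^b\delta_i\lambda_{i+1}(v).$$

Using (5) and (6),

$$S=\sum_{i=1}^b\beta\delta_i\lambda_i(v)+\beta^2\sum_{i=1}^b\delta_i\rho_{i+1}(v)\le\frac S2+2\beta^2\Delta_v.$$

Hence $S\le4\beta^2\Delta_v$. ■

We can now state the main result, enlarging $\kappa$ by a polynomial in $k$.

*Theorem 2:* Consider a feasible instance of Problem SRP or Problem MRP, with a common length-proportional menu and optimal cost $c^*$. One can compute a design of cost at most $\kappa c^*$ in which every required pair has $k$ disjoint paths, each of delay at most $\kappa$ times the bound of the pair. Here $\kappa=k^{O(\log k)}$ in the node version and $\kappa=k^{O(1)}$ in the link version.

*Proof:* An optimal solution of Problem SRP is a fractional design with $\Delta_v\le kD_v$. Minimize $C$ subject to these constraints, and apply Theorem 1.

For Problem MRP, we use several roots, as in [19]. Take as roots the $\min\{k,|M|\}$ members with the smallest bounds. For each root $r$, solve Problem SRP on $M\setminus\{r\}$ with bounds $\max\{D_v,D_r\}$. Each of these instances has optimum at most $c^*$. Combine the resulting designs, keeping the fastest class on each link. The cost is $\lesssim c^*$, and all pairs that include a root are served.

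Now let $u,v$ be members that are not roots. Their $2k$ routes have total delay $\lesssim\max\{D_u,D_v\}$. Any set of fewer than $k$ other nodes spares some root, and leaves both $u$ and $v$ connected to it. By Menger's theorem, the union of these routes contains $k$ disjoint $u$–$v$ paths. ■

## V. Special Classes of Cost Functions

### A. Homogeneous Functions

Here each link may be given any positive delay $t$, at cost $A_e/t^\theta$. The coefficients $A_e>0$ are arbitrary. This is the homogeneous family of [1] without its additive constants.

*Theorem 3:* Fix $\theta>0$. For feasible instances of Problems SRP and MRP with these cost functions and positive delay bounds, one can compute a solution that meets every bound and costs $O(\kappa^{1+\theta})$ times the optimum.

*Proof:* Set $\ell_e=A_e^{1/(1+\theta)}$. A delay of $\delta\ell_e$ then costs $\delta^{-\theta}\ell_e$, so all links share the classes $(\delta^{-\theta},\delta)$.

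In an optimal solution, we may assume that no link has delay above $D_{\max}$. Raise every link delay to at least $D_{\min}/n$, and then round each $\delta$ up to a power of two. The cost does not increase, and the bounds are exceeded by a factor of at most 4. The values of $\delta$ now lie between $D_{\min}/(n\ell_{\max})$ and $2D_{\max}/\ell_{\min}$, so a menu of polynomial size suffices. Rounding lengths and class costs to powers of two makes the input rational, and loses a factor that depends only on $\theta$.

Apply Theorem 2 with the bounds $4D_v$, and divide all resulting link delays by $4\kappa$. This restores the original bounds and multiplies the cost by $(4\kappa)^\theta$. ■

### B. Traffic-Dependent Costs

In single-sink uniform buy-at-bulk with protection, member $v$ sends its demand $a_v$ along each of $k$ disjoint paths to $r$. A link that carries traffic $t>0$ costs $\ell_e\min_i(\sigma_i+\delta_it)$. The usual model of cable types reduces to this one within a factor of 2.

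*Corollary 1:* This problem has a deterministic $\kappa$-approximation, for node-disjoint or link-disjoint paths and any number of classes, in time polynomial in $\kappa$ and the input size.

*Proof:* Give each used link of an optimal routing its minimizing class. This yields a fractional design in which $C+\sum_va_v\Delta_v$ equals the optimum. Minimize this expression over all fractional designs and apply Theorem 1. The cost of the resulting routing is at most the cost of the design plus the demand-weighted delays of the routes. ■

## VI. Discussion

For length-proportional costs and any fixed number of failures, the topology and the delay partition of a many-to-many connection can be chosen together with only constant losses. The guarantee holds for each pair of members separately. Our constants are large, and we have not tried to make them practical.

Three features of the results cannot simply be removed. First, a finite menu requires some delay violation unless P = NP, because deciding whether two disjoint paths of bounded length exist is NP-complete [20]. Second, the factor in the node version must grow with $k$. With one class and loose delay bounds, Problem SRP is rooted $k$-connectivity, which is hard to approximate within $\Omega(k^\epsilon)$ for some $\epsilon>0$ [21]. Third, Theorem 1 fails for unrelated link costs and delays, where the corresponding linear program has a logarithmic gap already for $k=1$ [5].

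Our results do not cover homogeneous functions with arbitrary fixed charges. It also remains open whether a factor polynomial in $k$ is possible in the node version. The only obstacle in our proof is property (S2) in Lemma 3. If it held with a constant $d$, as it does for link failures, then $\kappa$ would be polynomial.
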